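# Two Extra Channels Suffice: Connected Landscapes of Deep Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The end-to-end filter of a convolutional network grows with its depth, and the usual proofs that a loss landscape is connected need the width to grow with it. We show that this growth is unnecessary for linear networks on one-dimensional signals. If there are $m$ input channels and $n$ output channels, then
$$w^*=\max\{m,\ n,\ \min\{m,n\}+2\}$$
hidden channels make every strict sublevel set of every convex loss path-connected, at any depth and for any data. In particular, there are no bad valleys. For scalar signals, three channels are enough. The threshold $w^*$ is exact for all sufficiently deep networks with odd filter size: any narrower network has, for some quadratic loss, a bad valley or exponentially many disconnected sets of global minima. The proof describes the factorizations of a polynomial matrix by interpolation nodes, which can be moved one at a time. For signals of dimension $D\ge2$, the necessary width does grow with the depth $L$, and its order lies between $L^{(D-1)/2}$ and $L^{D/2}$.

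## 1 Introduction

A basic question about the training of neural networks is whether regions of low loss are separated by barriers. Experiments with convolutional networks suggest that they usually are not (Garipov et al., 2018; Draxler et al., 2018). Theoretical explanations, however, mostly concern fully-connected networks. They typically freeze all layers but one, and ask that this layer be large enough to control the output.

A narrow convolutional network has no such layer, even when its activations are linear. The number of coefficients of its end-to-end filter increases with the depth, while the number of parameters in each layer does not. The layers must therefore move together, subject to polynomial equations of high degree. With a single channel, this is known to produce non-global minima (Kohn et al., 2022). To our knowledge, it has been open whether any fixed number of channels gives a connected landscape at all depths.

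This paper answers that question and determines the number. We view the network as a product of polynomial matrices and study the set of all factorizations of a given product. This set turns out to be connected, apart from degenerate cases, as soon as the hidden layers have two more channels than the input.

**Related Work.** For fully-connected linear networks, Freeman & Bruna (2017) studied the connectivity of sublevel sets, and Venturi et al. (2019) excluded spurious valleys for the square loss. Trager et al. (2020) counted the components of the fibers of matrix multiplication. We use their technique of lifting paths through one pair of factors at a time, as well as their determinant-sign invariant. For nonlinear networks, connectivity is known when a layer has width of the order of the sample size (Nguyen, 2019), or between solutions that survive dropping half of the units (Kuditipudi et al., 2019).

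Kohn et al. (2022; 2024) described the function space and critical points of linear convolutional networks with one channel. Diederen et al. (2026) proved that gradient flow for linear convolutional networks converges to a critical point. With several channels, Jagadeesan et al. (2022) studied the regularizer induced by a two-layer network. These works do not address connectivity in deep multi-channel networks. Our algebraic tools are classical: minimal bases (Forney, 1975) and the description of monic matrix polynomials by pairs of matrices (Gohberg et al., 1982).

| hidden channels $w$ | landscape |
|---|---|
| $w<\max\{m,n\}$ | bad valleys for some quadratic loss |
| $\max\{m,n\}\le w<w^*$ | at least $2^{L-1}$ components for some quadratic loss |
| $w\ge w^*$ | **connected for every convex loss** |

*Table 1: Strict sublevel sets at large depth $L$ and odd filter size. The last row holds at every depth, and for even filter sizes too.*

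**Main contributions.**

- We prove that $w^*$ channels make all strict sublevel sets connected. This width does not depend on the depth, the filter size, the signal length or the sample size.
- At this width, almost every initialization admits a non-increasing path to arbitrarily near the optimal loss. With $m+n+2$ channels, the path can end at a global minimum whenever one exists.
- We show that the threshold is exact, and we identify the obstructions below it.
- We give upper and lower bounds for signals of any dimension.

**Polynomial notation.** We write $\mathcal P_e^{a\times b}$ for the real $a\times b$ matrices of polynomials of degree at most $e$ in $z$, and $\mathcal P_e^a=\mathcal P_e^{a\times1}$. For $Y\in\mathcal P_e^{a\times b}$, the value $Y(\infty)$ is the coefficient of $z^e$. A square $Y$ is *monic* if $Y(\infty)=I$. The norm $\|Y\|$ is the Euclidean norm of the coefficients.

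## 2 Preliminaries

### 2.1 Valleys and connected submersions

We use the following notion of valley, as in Nguyen (2019).

**Definition 1.** A *valley* of a continuous function $\mathcal L$ is a connected component of a strict sublevel set $\{\mathcal L<c\}$. It is *bad* if the infimum of $\mathcal L$ on it exceeds the global infimum.

A function with connected strict sublevel sets has no bad valleys.

We call a smooth map $f:X\to Y$ between manifolds a *connected submersion* if it is a surjective submersion with connected fibers. A *lift* of a path $\gamma:[0,1]\to Y$ is a path $\tilde\gamma$ such that $f\circ\tilde\gamma=\gamma\circ\tau$ for some non-decreasing surjection $\tau$ of $[0,1]$. Thus a lift is allowed to pause and move inside a fiber.

**Lemma 2.** *If $f$ is a connected submersion, then every path has a lift with any prescribed endpoints in the two end fibers. In particular, preimages of path-connected sets are path-connected, and a composition of connected submersions is a connected submersion.*

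*Proof.* A surjective submersion has a local section near every point of $Y$. Divide the path into finitely many pieces, each contained in the domain of a section, and lift each piece. The fibers are connected manifolds, so consecutive pieces and the prescribed endpoints can be joined inside fibers. ∎

### 2.2 Convolutional networks and polynomial matrices

A convolutional layer with stride one, filter size $k+1$, $b$ input channels and $a$ output channels is an element of $\mathcal P_k^{a\times b}$, where $z$ acts as the shift. With no padding or with circular padding, composing layers multiplies these matrices. We assume $k\ge1$ and $L\ge2$. A network of depth $L$ and width $w$ has parameters
$$\theta=(W_1,\dots,W_L)\in\mathcal P_k^{w\times m}\times(\mathcal P_k^{w\times w})^{L-2}\times\mathcal P_k^{n\times w}$$
and end-to-end filter
$$\mu(\theta)=W_L\cdots W_1\in\mathcal V:=\mathcal P_K^{n\times m},\qquad K=Lk.$$

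We study $\mathcal L=\ell\circ\mu$, where $\ell:\mathcal V\to\mathbb R$ is convex and not necessarily differentiable. This covers any dataset and any loss that is convex in the predictions. For example, $\|P-P^*\|^2$ is the square loss for a teacher filter $P^*$ and white inputs. Transposing the layers and reversing their order exchanges $m$ and $n$, so in proofs we assume $m\le n$. Then $w^*=\max\{n,m+2\}$.

**Definition 3.** A matrix $U\in\mathcal P_e^{a\times b}$ is *primitive* if $U(q)$ has rank $b$ for every $q\in\mathbb C\cup\{\infty\}$. We write $\mathcal U_e$ for the set of primitive matrices in $\mathcal P_e^{w\times m}$.

The complement of $\mathcal U_e$ has codimension at least $w-m$ (Lemma 11). When $w\ge m+2$, a generic path therefore stays inside $\mathcal U_e$.

## 3 Main results

### 3.1 Properties of polynomial matrix multiplication

We first consider the operation of adding one square layer to a network. For $s\ge0$, let
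$$\mathcal X_s=\{(W,U')\in\mathcal P_k^{w\times w}\times\mathcal P_s^{w\times m}\ :\ \det W\not\equiv0,\ \ WU'\in\mathcal U_{s+k}\}.$$
This is an open set, and its points automatically satisfy $U'\in\mathcal U_s$.

**Theorem 4.** *If $w\ge m+1$, the multiplication map $\mathcal X_s\to\mathcal U_{s+k}$ is a surjective submersion. If $w\ge m+2$, it is a connected submersion.*

The hypotheses do not involve $s$, so the theorem can be applied any number of times at the same width.

The role of the two extra channels can be seen as follows. Up to a constant factor, a generic left factor $W$ of $U$ is determined by the $wk$ roots $q$ of its determinant, together with a left null vector of $W(q)$ at each root. This vector must annihilate $U(q)$, so it ranges over a space of dimension $w-m$. If we fix all roots and null vectors but one, the last null vector must also avoid one linear condition. When $w-m=1$, there can be values of $q$ at which this is impossible, and the root cannot cross them. When $w-m\ge2$, there are generically no such values.

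### 3.2 Application to convolutional networks

**Theorem 5.** *Let $w\ge w^*$.*

1. *For every nonempty connected open set $\Omega\subset\mathcal V$, the set $\mu^{-1}(\Omega)$ is nonempty and path-connected.*
2. *For every $P$ outside a lower-dimensional semialgebraic subset of $\mathcal V$, the fiber $\mu^{-1}(P)$ is nonempty and path-connected.*

*Moreover, there is an open set $\Theta^\circ$ of parameters, whose complement lies in a proper algebraic subset, with the following properties.*

3. *For every $\theta\in\Theta^\circ$ and every nonempty open $\Omega\subset\mathcal V$, some line segment from $\mu(\theta)$ to a point of $\Omega$ has a lift starting at $\theta$.*
4. *If $w\ge m+n+2$, then $\mu:\Theta^\circ\to\mathcal V$ is a connected submersion.*

The set $\Theta^\circ$ depends only on the architecture. The consequences for the landscape therefore hold for all convex losses simultaneously.

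**Corollary 6.** *Let $w\ge w^*$ and let $\ell$ be convex. Then $\inf\mathcal L=\inf\ell$, every strict sublevel set of $\mathcal L$ is path-connected, and $\mathcal L$ has no bad valleys. For every $\theta\in\Theta^\circ$ and $c>\inf\ell$, there is a path from $\theta$ to $\{\mathcal L<c\}$ along which $\mathcal L$ is non-increasing.*

*If $w\ge m+n+2$, then every set $\{\mathcal L\le c\}\cap\Theta^\circ$ is path-connected, and the path can be chosen to end at a global minimum whenever $\ell$ has one.*

*Proof.* For $c>\inf\ell$, the set $\Omega=\{\ell<c\}$ is nonempty, open and convex, so part 1 gives the first claims. Take the segment from part 3, and stop its lift at a minimizer of $\ell$ on the segment. By convexity, the loss is non-increasing up to that point. The last claims follow from part 4 and Lemma 2, applied to line segments. ∎

Thus any two parameters, including degenerate ones, can be joined by a path whose loss exceeds the larger of their losses by an arbitrarily small amount. By part 2, the set of global minima is itself connected when $\ell$ has a unique minimizer that is generic.

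These results also cover linear graph networks with layers $X\mapsto XW^{(0)}+SXW^{(1)}$. Here $k=1$, and $z$ acts as the graph operator $S$.

### 3.3 Below the threshold

Two kinds of obstruction occur for $w<w^*$. The first is topological. It is the sign of a determinant when $w=\min\{m,n\}$, and a winding number when $w=\min\{m,n\}+1$. For scalar signals, this winding number is essentially the Cauchy index, which Brockett (1976) used to separate spaces of rational functions.

**Proposition 7.** *Let $k$ be even and $\max\{m,n\}\le w<w^*$. There is a filter $P^*$ such that, for all small $c>0$, the set $\{\theta:\|\mu(\theta)-P^*\|^2<c\}$ has at least $2^{L-1}$ components that contain global minima.*

The second kind traps the network at a suboptimal loss.

**Proposition 8.** *Let $k$ be even and $w<w^*$, and exclude the case $m=n=w-1$. For all sufficiently large $L$, there is a positive definite quadratic $\ell$, whose minimizer the network can represent, such that $\mathcal L$ has a bad valley.*

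The excluded case is covered by Proposition 7. Together with Corollary 6, the two propositions give the exact threshold.

**Theorem 9.** *Fix $m$, $n$ and an odd filter size $k+1\ge3$. For all sufficiently large $L$, the strict sublevel sets of $\ell\circ\mu$ are connected for every convex $\ell$ if and only if $w\ge w^*$. If $m\ne n$, the same condition is necessary and sufficient for the absence of bad valleys for every convex $\ell$.*

### 3.4 Higher-dimensional signals

For $D$-dimensional signals, the entries of each layer are polynomials of degree at most $k$ in each of $D$ variables. The space $\mathcal V$ then has dimension $M=mn(Lk+1)^D$.

**Proposition 10.** *If $w\ge2\sqrt{2M}$, then $\mu$ is surjective, and any two parameters $\theta,\theta'$ are joined by a lift of the segment from $\mu(\theta)$ to $\mu(\theta')$. Hence all sublevel sets of all convex losses are path-connected. If the network has fewer than $M$ parameters, then some quadratic loss has a bad valley.*

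For fixed $m,n,k,D$, the threshold thus has order between $L^{(D-1)/2}$ and $L^{D/2}$. In particular, it is independent of the depth only when $D=1$.

## 4 Conclusions

We have determined how many channels a deep linear convolutional network on one-dimensional signals needs to have a connected landscape. The answer exceeds $\max\{m,n\}$ by at most two, although the dimension of the function space is unbounded.

Some questions remain. When $m=n=w-1$, we show that sublevel sets can be disconnected, but we do not know whether their components can be bad. At bounded width, our statement on closed sublevel sets is restricted to $\Theta^\circ$. We do not exclude non-global local minima outside this set, although no barrier of positive height can surround them. Finally, for $D\ge2$ our bounds differ by a factor of $\sqrt L$.

## A Appendix

### A.1 Polynomial matrices and semialgebraic sets

We use the following facts from Bochnak et al. (1998).

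- Closures and polynomial images of semialgebraic sets do not have larger dimension. Connected semialgebraic sets are path-connected.
- Removing a closed semialgebraic set of codimension at least two from a connected open subset of a Euclidean space leaves it connected.
- (Hardt's theorem.) The target of a continuous semialgebraic map has a finite semialgebraic partition such that the map is a trivial fibration over each piece.

**Lemma 11.** *Let $a>b$.*

1. *The non-primitive matrices in $\mathcal P_e^{a\times b}$ form a real algebraic set of codimension at least $a-b$.*
2. *If $U\in\mathcal P_e^{a\times b}$ is primitive, then it has a polynomial left inverse, and $\deg(Uy)=e+\deg y$ for every nonzero polynomial vector $y$.*
3. *For such $U$, there is a polynomial matrix $N$ defining a surjection $\mathbb R[z]^a\to\mathbb R[z]^{a-b}$ with kernel $U\mathbb R[z]^b$. It satisfies $\ker N(q)=\operatorname{Col}U(q)$ for every $q\in\mathbb C$.*

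*Proof.* For a fixed $q$, rank deficiency of $U(q)$ has complex codimension $a-b+1$. Since $q$ ranges over a projective line, the union of these conditions is an algebraic set of complex codimension at least $a-b$. Its real points have at least this real codimension.

For primitive $U$, the Smith normal form gives a unimodular matrix $T$ with $TU=\binom{I}{0}$. Its first $b$ rows are a left inverse, and its remaining rows form $N$. The degree formula holds because $U(\infty)$ is injective. ∎

We also use two elementary operations.

*Division.* If $W\in\mathcal P_k^{w\times w}$ and $W(\infty)$ is invertible, then every polynomial vector is uniquely of the form $Wy+x$ with $\deg x<k$. Moreover, $\deg(Wy)=k+\deg y$.

*Change of variable.* For $a\in\mathbb R$, the map $Y(z)\mapsto z^eY(a+1/z)$ is a linear automorphism of each space of matrices of degree at most $e$. It respects products and primitivity, and the new value at $\infty$ is $Y(a)$.

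### A.2 Proof of Theorem 4

**The differential.** Let $(W,U')\in\mathcal X_s$. After a change of variable, $W(\infty)$ is invertible. Let $B$ be a polynomial left inverse of $U'$. Given $Y\in\mathcal P_{s+k}^{w\times m}$, divide to obtain $YB=WQ+R$ with $\deg R<k$. Then
$$Y=RU'+W(QU').$$
Since $Y-RU'$ has degree at most $s+k$, the matrix $QU'$ has degree at most $s$. So $Y$ is the image of the tangent vector $(R,QU')$, and the map is a submersion.

**The fibers.** Fix $U\in\mathcal U_{s+k}$, take $N$ from Lemma 11, and put $r=wk$ and $d=w-m$. A nonsingular $W$ determines $U'=W^{-1}U$ continuously, so we identify the fiber over $U$ with
$$F=\{W\in\mathcal P_k^{w\times w}:\ \det W\not\equiv0,\ U\in W\mathcal P_s^{w\times m}\}.$$
Let $F_{\rm mon}$ be the set of its monic elements.

For $A\in\mathbb R^{r\times r}$ and $\Psi\in\mathbb R^{r\times d}$, define $E:\mathbb R[z]^w\to\mathbb R^r$ by
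$$E(x)=\sum_jA^j\Psi h_j,\qquad\text{where } Nx=\sum_jh_jz^j.$$
Then $E(zx)=AE(x)$, and $E$ vanishes on the columns of $U$. We call $(A,\Psi)$ *poised* if $E$ restricts to a bijection $\mathcal P_{k-1}^w\to\mathbb R^r$. This is an open condition.

**Lemma 12.** *For each poised pair, there is a unique monic $W\in\mathcal P_k^{w\times w}$ with columns in $\ker E$. This defines a continuous surjection from the set of poised pairs onto $F_{\rm mon}$.*

*Proof.* The $i$-th column of $W$ must be $z^ke_i-x_i$, where $x_i\in\mathcal P_{k-1}^w$ is the unique solution of $E(x_i)=E(z^ke_i)$. It depends continuously on the pair. Division shows that $\ker E=W\mathbb R[z]^w$. Hence $U=WU'$ with $\deg U'\le s$.

Conversely, let $W\in F_{\rm mon}$. The module $\mathbb R[z]^w/W\mathbb R[z]^w$ has dimension $r$. Identify it with $\mathbb R^r$, and let $A$ represent multiplication by $z$. The quotient map vanishes on $U\mathbb R[z]^m=\ker N$, so it factors through $N$. It is therefore the map $E$ for some $\Psi$, and the pair is poised by division. ∎

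Replacing $(A,\Psi)$ by $(GAG^{-1},G\Psi)$ changes neither $\ker E$ nor $W$.

A *node* is a pair $p=(q,\psi)$ with $q\in\mathbb C$ and $\psi\in\mathbb C^{1\times d}$. It defines the functional
$$\varepsilon_p(x)=\psi N(q)x(q),$$
which we consider on $H=\mathcal P_{k-1}^w\otimes\mathbb C$. A *configuration* is a list of $r$ nodes consisting of real nodes and conjugate pairs $p,\bar p$.

A configuration defines a pair $(A,\Psi)$ with $A$ block diagonal. A real node contributes the block $q$, and a conjugate pair contributes multiplication by $q$ on $\mathbb C=\mathbb R^2$. The corresponding component of $E$ is $\varepsilon_p$. The configuration is poised exactly when its $r$ functionals are independent on $H$. Every pair in which $A$ has distinct eigenvalues has this form after a change of basis.

A nonzero polynomial in $r$ complex nodes remains nonzero when some nodes are required to be real and others to be conjugate. Any nonempty Zariski open condition can therefore be met by a small perturbation of a configuration.

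If all $\varepsilon_p$ vanish at $x\in H$, then $Nx=0$. Thus $x=Uy$, and the degree formula forces $x=0$. So some $r$ nodes have independent functionals, and a generic real configuration is poised. **This proves surjectivity** for $d\ge1$.

If a poised real configuration has distinct $q_j$, then the nonzero row $\psi_jN(q_j)$ annihilates $W(q_j)$. Since $\det W$ is monic of degree $r$,
$$\det W(z)=\prod_{j=1}^r(z-q_j).\tag{1}$$

From now on, assume $d\ge2$. Call $x\in H$ *transversal* if $x(q)\notin\operatorname{Col}U(q)$ for all $q\in\mathbb C\cup\{\infty\}$. In that case $Nx$ has no zero in $\mathbb C$.

**Lemma 13.**

1. *If $x$ is transversal, $x'\in H$ and $Nx'\in\mathbb C(z)\,Nx$, then $x'\in\mathbb Cx$.*
2. *Let $Z$ be the set of $(r-1)$-tuples of nodes whose functionals have as common kernel a line spanned by a transversal vector. Then $Z$ is Zariski open and nonempty.*

*Proof.* Since $Nx$ has no zero, we have $Nx'=fNx$ for a polynomial $f$. Hence $x'=fx+Uy$ with $y$ polynomial. The columns of $[x(\infty)\ \ U(\infty)]$ are independent, so
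$$\deg x'=\max\{k-1+\deg f,\ s+k+\deg y\}.$$
As $\deg x'\le k-1$, it follows that $y=0$ and $f$ is constant.

For each $q$, the condition $x(q)\in\operatorname{Col}U(q)$ has codimension $d$ in $H$. The non-transversal vectors therefore form an algebraic set of codimension at least $d-1\ge1$, and this set contains $0$. The signed maximal minors of $r-1$ functionals give a vector that spans their common kernel if they are independent, and is zero otherwise. This vector depends polynomially on the nodes, so $Z$ is Zariski open.

Finally, fix a transversal $x$ and consider all nodes with $\varepsilon_p(x)=0$. If all of them also vanish at $x'$, then $N(q)x'(q)$ is proportional to $N(q)x(q)$ for every $q$. By part 1, $x'\in\mathbb Cx$. So some $r-1$ of these nodes have common kernel exactly $\mathbb Cx$. ∎

**Lemma 14.** *The set $F_{\rm mon}$ is path-connected.*

*Proof.* Poised pairs form an open set, and matrices with distinct eigenvalues are dense. By Lemma 12, it suffices to connect the matrices $W$ given by poised configurations.

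*Step 1: making all nodes real.* Suppose that a poised configuration contains a conjugate pair $p,\bar p$, with $p=(q,\psi)$. Perturb it so that the list obtained by deleting $\bar p$ lies in $Z$.

The $r-2$ nodes other than $p,\bar p$ have as common kernel a plane with a real basis $x_1,x_2$. This plane contains a transversal vector. By Lemma 13(1), the $d\times2$ matrix $T=[Nx_1\ \ Nx_2]$ has rank two outside a finite subset of $\mathbb C$. Perturbing $q$, we may assume that it lies outside this subset.

Choose a path $q(t)$ from $q$ to a real point, avoiding the finite subset, and set
$$\psi(t)=\psi+\psi\big(T(q)-T(q(t))\big)\,T(q(t))^+,$$
where $T^+$ is the Moore–Penrose left inverse. Then $\psi(0)=\psi$, and $\psi(t)T(q(t))$ is constant. The moving functionals keep their values on the kernel of the other nodes, so the configuration stays poised.

At the end of the path, the $2\times2$ block of $A$ is a real scalar matrix. It represents the two real nodes $(q(1),\operatorname{Re}\psi(1))$ and $(q(1),\operatorname{Im}\psi(1))$. Repeating this procedure makes all nodes real.

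*Step 2: exchanging real nodes.* Let $(p_j)$ and $(p'_j)$ be poised real configurations. After small perturbations, the following Zariski open conditions hold for every $j$:
$$(p'_1,\dots,p'_{j-1},p_{j+1},\dots,p_r)\in Z,\qquad (p'_1,\dots,p'_j,p_{j+1},\dots,p_r)\ \text{is poised}.$$
We replace $p_j$ by $p'_j$ for $j=1,\dots,r$ in turn.

At step $j$, the kernel of the other nodes is spanned by a real transversal vector $x$. A real node $(q,\psi)$ completes them to a poised configuration exactly when $\psi N(q)x(q)\ne0$. Changing the sign of $\psi$ does not change $W$, so we may assume that both $p_j$ and $p'_j$ lie in
$$\{(q,\psi)\in\mathbb R\times\mathbb R^{1\times d}:\ \psi N(q)x(q)>0\}.$$
Over each $q$, this set is an open half-space, and it contains the curve $q\mapsto(q,(N(q)x(q))^\top)$. It is therefore path-connected, and we can move $p_j$ to $p'_j$. ∎

**End of the proof.** For $a\in\mathbb R\cup\{\infty\}$, let $F_a^\pm=\{W\in F:\pm\det W(a)>0\}$. Right multiplication by constant matrices identifies $F_\infty^\pm$ with $F_{\rm mon}\times\mathrm{GL}^\pm(w)$, so both sets are path-connected. Applying this after a change of variable shows that every $F_a^\pm$ is path-connected.

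The sets $F_a^\pm$ with $a\in\mathbb R$ cover $F$. By (1) and the density of poised real configurations, each of them meets $F_{\rm mon}$. Hence $F$ is path-connected. ∎

### A.3 Proof of Theorem 5

We have $w\ge n$ and $w\ge m+2$. For $l\ge1$, let $\Theta_l$ be the set of
$$(W_1,\dots,W_l)\in\mathcal P_k^{w\times m}\times(\mathcal P_k^{w\times w})^{l-1}$$
such that $\det W_i\not\equiv0$ for $i\ge2$ and $W_l\cdots W_1\in\mathcal U_{lk}$. We claim that multiplication $\Theta_l\to\mathcal U_{lk}$ is a connected submersion.

For $l=1$ it is the identity. For $l\ge2$ it factors as
$$\Theta_l\longrightarrow\mathcal X_{(l-1)k}\longrightarrow\mathcal U_{lk},$$
where the first map sends $\theta$ to $(W_l,\,W_{l-1}\cdots W_1)$. This map is the product of an identity with $\Theta_{l-1}\to\mathcal U_{(l-1)k}$, restricted to the full preimage of an open set. The claim follows from induction, Theorem 4 and Lemma 2. For $w=m+1$, the same induction gives surjectivity, which we will use in A.4.

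The set $\Theta_L$ consists of networks with $w$ outputs. Its complement is a proper algebraic set, so it is dense. Write $\hat\mu$ for the multiplication map on all networks with $w$ outputs. Let $\pi$ delete the last $w-n$ rows of $W_L$, and let $\rho:\mathcal P_K^{w\times m}\to\mathcal V$ delete the last $w-n$ rows of a filter. Then $\mu\circ\pi=\rho\circ\hat\mu$. Set $\Theta^\circ=\pi(\Theta_L)$. This set is open, and its complement lies in a proper algebraic set. Finally, let $\Sigma$ be the complement of $\mathcal U_K$, which has codimension at least two.

*Part 1.* The set $\rho^{-1}(\Omega)\setminus\Sigma$ is nonempty, open and connected. By Lemma 2, its preimage in $\Theta_L$ is nonempty and connected. That preimage is dense in the open set $\hat\mu^{-1}(\rho^{-1}(\Omega))$, which is therefore connected. The image of this set under $\pi$ is $\mu^{-1}(\Omega)$. Being open and connected, it is path-connected.

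*Part 2.* Apply Hardt's theorem to $\mu$. Outside a lower-dimensional set, $P$ is the center of a ball $B$ contained in one piece. Then $B\times\mu^{-1}(P)\cong\mu^{-1}(B)$ is nonempty and connected by part 1. The fiber is semialgebraic, so it is path-connected.

*Part 3.* Choose $\hat\theta\in\Theta_L$ over $\theta$, and let $U=\hat\mu(\hat\theta)$. The points $U'$ for which the segment $[U,U']$ meets $\Sigma$ lie in the cone over $\Sigma$ with vertex $U$, which has positive codimension. Choose $U'\in\rho^{-1}(\Omega)$ outside this cone. Lift the segment from $\hat\theta$ by Lemma 2, and apply $\pi$.

*Part 4.* Fix $P\in\mathcal V$. If $\binom PY\in\Sigma$, then $Y\in\mathcal P_K^{(w-n)\times m}$ is not primitive. Such $Y$ have codimension at least $w-n-m\ge2$. Hence $\rho:\mathcal U_K\to\mathcal V$ is a connected submersion, and so is $\mu\circ\pi:\Theta_L\to\mathcal V$. It follows that $\mu$ is a surjective submersion on $\Theta^\circ$, and its fibers there are images of connected sets under $\pi$. ∎

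### A.4 Proofs of Propositions 7 and 8

**Proof of Proposition 7.** Here $m\le n\le w\le m+1$. If $w=m$, let $G=\operatorname{diag}(-1,1,\dots,1)$. If $w=m+1$, let
$$G(z)=\frac1{1+z^2}\begin{pmatrix}z^2-1&-2z\\2z&z^2-1\end{pmatrix}\oplus I_{w-2}.$$
In the second case, $G(q)$ makes one full turn as $q$ traverses the circle $\mathbb R\cup\{\infty\}$.

Given $\sigma\in\{0,1\}^{L-1}$, put $\sigma_0=\sigma_L=0$ and
$$W_l=(1+z^2)^{k/2}\,G^{\sigma_l-\sigma_{l-1}}.$$
Keep only the first $m$ columns of $W_1$ and the first $n$ rows of $W_L$. These are polynomial matrices of degree at most $k$. For every $\sigma$, their product is $P^*=(1+z^2)^{K/2}\binom{I_m}0$.

Every $P$ in a small ball $B$ around $P^*$ has rank $m$ on $\mathbb R\cup\{\infty\}$. For $\theta\in\mu^{-1}(B)$ and $l<L$, the map
$$q\longmapsto(1+q^2)^{-lk/2}\,W_l(q)\cdots W_1(q)$$
is therefore a loop of real $w\times m$ matrices of rank $m$. Its free homotopy class is locally constant in $\theta$.

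This space of matrices is homotopy equivalent to $\mathrm O(m)$ if $w=m$, and to $\mathrm{SO}(m+1)$ if $w=m+1$. For the network indexed by $\sigma$, the loop corresponds to $G^{\sigma_l}$. In the first case $G$ has determinant $-1$. In the second, it generates the nontrivial group $\pi_1(\mathrm{SO}(m+1))$. Different $\sigma$ thus give different components of $\mu^{-1}(B)$. ∎

For Proposition 8, we use two criteria. Let $\mathcal M$ denote the image of $\mu$.

**Lemma 15.** *In each of the following cases, some positive definite quadratic loss with minimizer in $\mathcal M$ has a bad valley.*

1. *$\dim\mathcal M<\dim\mathcal V$.*
2. *There are an open set $\mathcal N\subset\mathcal V$ and an open and closed subset $S$ of $\mu^{-1}(\mathcal N)$ such that some $P_0\in\mathcal N\cap\overline{\mu(S)}$ is a limit of points of $\mathcal M\setminus\overline{\mu(S)}$.*

*Proof.* In case 1, the set $\mathcal M$ contains every filter with one nonzero coefficient, so its convex hull is $\mathcal V$. Hence $\overline{\mathcal M}$ is not convex. There are then $P_0,P_1\in\mathcal M$ and $t\in(0,1)$ with $P_0+t(P_1-P_0)\notin\overline{\mathcal M}$.

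Write $P-P_0=\tau(P_1-P_0)+P^\perp$ as an orthogonal decomposition, and let $\ell(P)=\tau^2+\alpha\|P^\perp\|^2$. For large $\alpha$, the slice $\{\ell<2,\ \tau=t\}$ misses $\mathcal M$. A component of $\{\mathcal L<2\}$ containing a preimage of $P_1$ then satisfies $\mathcal L>t^2$, whereas $\min\mathcal L=0$.

In case 2, choose $P^*\in\mathcal M\setminus\overline{\mu(S)}$ so close to $P_0$ that the open ball $B$ with center $P^*$ and radius $2\|P^*-P_0\|$ lies in $\mathcal N$. Some component of $\mu^{-1}(B)$ meets $S$, and so lies in $S$. On this component, $\|\mu(\theta)-P^*\|^2$ is bounded away from zero. ∎

**Proof of Proposition 8.** There are three cases.

*Case $w<n$.* Grouping the first $L-1$ layers gives
$$\dim\mathcal M\le nw(k+1)+wm(K-k+1).$$
For large $L$, this is less than $mn(K+1)$, so Lemma 15(1) applies.

*Case $w=m=n$.* We use a root shared by two layers, as in Kohn et al. (2022). Take diagonal monic layers such that $0$ is a simple root of the first diagonal entries of $W_1$ and $W_2$, and a root of no other diagonal entry of any layer. Let $P_0$ be their product.

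Choose a disc centered at $0$ and a neighborhood $\mathcal N$ of $P_0$ such that, for $P\in\mathcal N$, the polynomial $\det P$ has two roots in the disc and none on its boundary. On $\mu^{-1}(\mathcal N)$, the number of roots of each $\det W_i$ in the disc is locally constant. Let $S$ be the set where this number is one for both $i=1$ and $i=2$. On $S$, both roots are real.

Replacing the factor $z^2$ in the first entry of $P_0$ by $z^2+\eta^2$, for small $\eta>0$, gives a filter outside $\overline{\mu(S)}$. This filter is diagonal and $k$ is even, so it belongs to $\mathcal M$. Lemma 15(2) applies.

*Case $w=n=m+1$.* Let $\varphi_P(z)$ be the row of signed maximal minors of $P$. It spans the left kernel of $P(q)$ whenever $P(q)$ has rank $m$. With $r=wk$, let $\delta_P(q_1,\dots,q_r)$ be the determinant of the $r$ functionals $x\mapsto\varphi_P(q_j)x(q_j)$ on $\mathcal P_{k-1}^w$. We will confine the roots of $\det W_L$ to a small region $\{\delta_P>0\}$ that disappears as $P$ moves.

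*Construction of $P_0$.* Let $x_0=(1,z^{k-1},0,\dots,0)^\top$. The real pairs $(q,\varphi)$ with $\varphi x_0(q)=0$ are parameterized by $(q,\varphi_2,\dots,\varphi_w)$. The functionals $x\mapsto\varphi x(q)$ that they define have common kernel $\mathbb Rx_0$. Choose $r$ generic pairs $(q_j^0,\varphi^{(j)})$ of this kind. Then the $q_j^0$ are distinct, and any $r-1$ of the functionals are independent. If the $j$-th functional is replaced by an arbitrary $\beta$, their determinant becomes $c_j\beta(x_0)$ with $c_j\ne0$.

Consequently, if $\varphi_P(q_j^0)=\varphi^{(j)}$ for all $j$, then at $q^0=(q^0_1,\dots,q^0_r)$ we have
$$\delta_P=0,\qquad\partial_j\delta_P=c_j(\varphi_Px_0)'(q_j^0),\qquad\partial_j^2\delta_P=c_j(\varphi_Px_0)''(q_j^0).$$
The mixed second derivatives involve only the values and first derivatives of $\varphi_P$. Since $x_0$ has no zero, we can prescribe $\varphi_P'(q_j^0)$ to make the gradient vanish. We can then prescribe $\varphi_P''(q_j^0)$ to make the Hessian negative definite.

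Taking signed minors is a surjective submersion from rank-$m$ matrices to nonzero rows, because it is equivariant under $\mathrm{SL}(w)$, which acts transitively on the target. For large $K$, Hermite interpolation therefore gives a filter $P_0$ with these prescribed values and derivatives. We also require, for each $i\le w$, that the first column of $P_0$ equal $e_i$ at $r+1$ further points. Then no nonzero row of degree at most $r$ annihilates $P_0$.

*The trap.* Choose a box $Q=\prod_jI_j$ of small disjoint closed intervals around $q^0$, such that $\delta_{P_0}<0$ on $Q\setminus\{q^0\}$ and $P_0$ has rank $m$ on each $I_j$. Let $\mathcal N$ be a neighborhood of $P_0$ in which:

- $\delta_P<0$ on $\partial Q$;
- $P$ has rank $m$ on each $I_j$;
- no nonzero row of degree at most $r$ annihilates $P$.

Let $P=\mu(\theta)\in\mathcal N$. Then $\det W_L\not\equiv0$, since otherwise minors of $W_L$ would give a nonzero row of degree at most $r$ annihilating $P$. Suppose that $\det W_L$ has a root $q_j$ in each $I_j$. These are all of its roots, and they are simple.

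We claim that $\delta_P(q)\ne0$. The left kernel of $W_L(q_j)$ is contained in that of $P(q_j)$, so it is spanned by $\varphi_P(q_j)$. If all $r$ functionals vanish at $x$, then $x(q_j)\in\operatorname{Col}W_L(q_j)$, and $\operatorname{adj}(W_L)x$ vanishes at every $q_j$. This vector has degree less than $r$, so $x=0$, proving the claim.

Let $S$ be the set of $\theta\in\mu^{-1}(\mathcal N)$ for which $\det W_L$ has such roots $q\in Q$ and $\delta_P(q)>0$. It is open, because $q$ is then interior to $Q$ and simple real roots persist. It is closed in $\mu^{-1}(\mathcal N)$ by the claim and the compactness of $Q$.

By varying $\varphi_P(q_1^0)$, we obtain a smooth family $P_t$ through $P_0$ with $\delta_{P_t}(q^0)=t+O(t^2)$. The maximum at $q^0$ is nondegenerate, so also $\max_Q\delta_{P_t}=t+O(t^2)$. Primitive filters are dense, and they belong to $\mathcal M$ by A.3.

For small $t<0$, primitive filters near $P_t$ satisfy $\max_Q\delta_P<0$, so they lie in $\mathcal M\setminus\overline{\mu(S)}$. For small $t>0$, primitive filters $P$ near $P_t$ satisfy $\delta_P(q^0)>0$. The points $q_j^0$ then give a poised configuration. Lemma 12 and (1) yield $P=W_LU'$, where $\det W_L$ has roots $q_j^0$. The matrix $U'$ is primitive and factors into $L-1$ layers by A.3, so $P\in\mu(S)$. Thus $P_0\in\overline{\mu(S)}$, and Lemma 15(2) applies. ∎

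### A.5 Proof of Proposition 10

The last statement follows from Lemma 15(1), whose proof holds for every $D$.

For the others, we use the theorem of Barvinok (1995) and Pataki (1998): if $M$ linear equations have a positive semidefinite solution, then they have one whose rank $t$ satisfies $t(t+1)/2\le M$. Put $c=\lfloor\sqrt{2M}\rfloor$.

We first move an arbitrary network, inside its fiber, onto any prescribed set of $c$ channels. For $l=1,\dots,L-1$ in turn, consider the $M$ linear equations
$$W_L\cdots W_{l+1}\,X\,W_l\cdots W_1=\mu(\theta)$$
in a constant symmetric matrix $X$. The identity solves them, so there is a solution $X$ of rank at most $c$. We make three moves, none of which changes the product.

1. Move $W_l$ linearly to $XW_l$.
2. Replace $(W_{l+1},W_l)$ by $(W_{l+1}R^{-1},RW_l)$, along a path of rotations $R$ that takes the range of $X$ into the prescribed channels.
3. The other rows of $W_l$ now vanish. Shrink the corresponding columns of $W_{l+1}$ to zero.

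Later steps preserve these zeros.

Every filter is a sum of filters with one nonzero coefficient, so a sufficiently wide network represents it. The reduction shows that $c$ channels already suffice, and $\mu$ is surjective.

Finally, let $w\ge2c$, and move $\theta$ and $\theta'$ onto disjoint sets of channels. We join them as in Kuditipudi et al. (2019). Starting from $\theta$, switch on the first $L-1$ layers of $\theta'$ in its channels. Next, interpolate linearly between the two last layers. Then switch off the first $L-1$ layers of $\theta$. The product changes only in the middle stage, where it traverses the segment from $\mu(\theta)$ to $\mu(\theta')$. ∎
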